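# Limits of acceleration for extended gradient methods with fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended gradient method of Zhang, Liu and Zhao moves along the sum of the last two gradients. We ask how much it can be improved by giving the last $m$ gradients arbitrary fixed real weights. For quadratic functions with condition number $\kappa$, we prove that the best convergence factor is exactly $(q+q^m)/(1+q^{m+1})$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed $m$ this is $1-2m/\kappa+o(1/\kappa)$. For smooth strongly convex functions in unrestricted dimension and $m\ge2$, no weights give a factor below $1-(m+2\sqrt{m-1})/\kappa$, while damped Fejér weights give $1-(m+1)/\kappa+4(m+1)^3/\kappa^2$ when $\kappa\ge8(m+1)^2$. Finally, we prove that $m+1$ is the exact leading constant as $\kappa\to\infty$ for $m\le5$ and for all sufficiently large $m$.

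**Keywords:** Gradient method, Gradient memory, Strongly convex optimization, Lower bound, Wiener–Hopf factorization

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^p}f(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu>1$. Given $x^0,\dots,x^{m-1}$ and real weights $a=(a_0,\dots,a_{m-1})$, the *weighted extended gradient method* is

$$x^{k+1}=x^k-\frac1L\sum_{j=0}^{m-1}a_j\nabla f(x^{k-j}),\qquad k\ge m-1.\tag{2}$$

The weights may depend on $\kappa$, but not on $k$. Zhang, Liu and Zhao [1] analyzed the case $m=2$, $a_0=a_1$, for small steps. In their experiments the sum of two gradients did better than one gradient or the sum of three. This raises the question of how much acceleration $m$ gradients can provide.

For quadratic functions, the heavy ball method [2] has factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and its optimality can be read as a gain margin problem [3]. Its momentum, however, contains every past gradient. For (2) with $m=2$, the optimal quadratic factor $(\kappa-1)/(\kappa+3)$ is known from consensus algorithms [4]. Iteration (2) is also an Adams-type integrator. Repnikov, Faleichik and Moysa [5] constructed such integrators with stability interval $2m$ by optimizing under a sign condition on the root locus.

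On the full function class, the triple momentum method has the optimal factor $1-\kappa^{-1/2}$ [6, 7]. The heavy ball method does not accelerate [8], and Hernanz [9] showed that its best factor is $1-8/\kappa$ to leading order. The closest result on gradient windows is due to Kuruzov, Dorofeev and Gasnikov [10]. For large $\kappa$, they give a function on which exact minimization over the last $m$ gradients and steps has factor $1-\max\{8,m+2\}/\kappa$. Their trajectory is forced by the exact minimization, so it does not bound (2). For a *given* stationary method, the worst case is described by mixtures of spirals [11, 12], which are dual to Zames–Falb multipliers [13, 14].

The purpose of this work is to optimize over all weights in (2). We use spirals and their duality as known tools. The new ingredients are a reflection of the characteristic polynomials, which measures the cost of finite memory, and a Wiener–Hopf argument that treats all multipliers at once.

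**Definition 1.** The class $\mathcal F$ consists of all $\mu$-strongly convex functions with $L$-Lipschitz gradient, in all finite dimensions. The class $\mathcal Q$ consists of the quadratic functions in $\mathcal F$.

**Definition 2.** Let $\rho(a)$ be the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over $f\in\mathcal F$ and all initial points, where $x^*$ minimizes $f$. Put $\rho_m(\kappa)=\inf_{a\in\mathbb R^m}\rho(a)$. Define $\rho^{\mathcal Q}(a)$ and $\rho_m^{\mathcal Q}(\kappa)$ in the same way for $\mathcal Q$.

We normalize $L=1$, so $\mu=1/\kappa$, and write $K=m+1$. The open unit disc is $\mathbb D$ and the unit circle is $\mathbb T$.

## 2 Analysis of the weighted method for quadratic functions

In this section we determine $\rho_m^{\mathcal Q}(\kappa)$. For a trial factor $0<\rho<1$, define

$$P_\lambda(z)=1-z+\lambda\sum_{j=0}^{m-1}a_jz^{j+1},\qquad p_\lambda(z)=P_\lambda(z/\rho).$$

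Then $p_\mu=(1-\mu)p_0+\mu p_1$. Diagonalizing the Hessian shows that $\rho^{\mathcal Q}(a)\le\rho$ exactly when no $p_\lambda$ with $\mu\le\lambda\le1$ vanishes in $\mathbb D$.

Let $\mathcal S$ be the class of holomorphic functions on $\mathbb D$ that have real Taylor coefficients and take no value in $(-\infty,0]$. Thus $\rho^{\mathcal Q}(a)\le\rho$ implies $p_1/p_\mu\in\mathcal S$. Put

$$\chi(r)=\frac{1-r}{1+r}.$$

If $F$ has real coefficients and positive real part, the Schwarz–Pick lemma gives $|F'(r)|/F(r)\le2/(1-r^2)$. Hence $\chi F$ is nonincreasing on $[0,1)$. Taking square roots, $\chi^2R$ is nonincreasing on $[0,1)$ for every $R\in\mathcal S$.

For a real polynomial $p$ of degree at most $m$ and $0\le r<1$, set

$$p^*(z)=z^mp(1/z),\qquad T_rp(z)=(1-rz)p(z)+(z-r)p^*(z).$$

We first give two lemmas, which are also needed in Section 3.

**Lemma 1.** *Let $p,\tilde p$ be real polynomials of degree at most $m$. Suppose that $\tilde p$ has no zero in $\mathbb D$ and that $R=p/\tilde p\in\mathcal S$. Then $R_r=T_rp/T_r\tilde p$ belongs to $\mathcal S$, and*

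$$\chi(s)^2R_r(s)\le\chi(r)^2R(r)\qquad(r\le s<1).$$

*Proof.* If a real polynomial $g$ has no zero in $\mathbb D$, then $|g^*|\le|g|$ there. Since $|z-r|<|1-rz|$, the polynomial $T_rg$ has no zero in $\mathbb D$ either. Apply this to $\tilde p$ and to $p+t\tilde p$ for every $t\ge0$. Linearity of $T_r$ gives $R_r\in\mathcal S$. The inequality follows because $R_r(r)=R(r)$. ∎

**Lemma 2.** *(i) Suppose that $\rho^{\mathcal Q}(a)\le\rho<1$ and $0\le r<\rho$, and let $R=p_1/p_\mu$. There is $s\in(r,\rho)$ such that*

$$\frac{\chi(\rho)}{\chi(s)}=\chi\Big(s^{m-1}\frac{s-r}{1-rs}\Big),\qquad \kappa\chi(s)^2\le\chi(r)^2R(r).\tag{3}$$

*(ii) If $R=P/(1-z)\in\mathcal S$, where $P$ is a polynomial of degree at most $m$, then*

$$\chi(r)^2R(r)\ge\lim_{s\uparrow1}\chi(s)^2R_r(s)=\frac{P(1)\chi(r)}{2(1+(m-1)\chi(r))}\qquad(0\le r<1).\tag{4}$$

*Proof.* (i) We have

$$\rho\,T_rp_0(z)=(1-rz)(\rho-z)-(z-r)z^{m-1}(1-\rho z).$$

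This is positive at $r$ and negative at $\rho$, so it has a zero $s$ between them. The identity $\chi\big(\frac{\rho-s}{1-\rho s}\big)=\chi(\rho)/\chi(s)$ gives the first relation. Also $T_rp_\mu(s)=\mu T_rp_1(s)$, so $R_r(s)=\kappa$. Lemma 1 gives the second relation.

(ii) Use Lemma 1 with $T_rP(1)=2(1-r)P(1)$ and

$$T_r(1-z)\sim(1-z)^2\big[1+r+(m-1)(1-r)\big]\qquad(z\to1).\qquad∎$$

**Theorem 1.** *For all $m\ge1$ and $\kappa>1$,*

$$\rho_m^{\mathcal Q}(\kappa)=\frac{q+q^m}{1+q^{m+1}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

*and the infimum is attained.*

*Proof.* **Step 1. Lower bound.** Suppose that $\rho^{\mathcal Q}(a)<\rho<1$, and take $r=0$ in (3). Then $\chi(s)\le\kappa^{-1/2}=\chi(q)$, so $s\ge q$. Consequently

$$\chi(\rho)=\chi(s)\chi(s^m)\le\chi(q)\chi(q^m)=\chi\Big(\frac{q+q^m}{1+q^{m+1}}\Big).$$

**Step 2. Construction.** Now put $\rho=(q+q^m)/(1+q^{m+1})\in(q,1)$. Consider

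$$B(z)=T_0p_0(z)=1-\frac{z+z^m}{\rho}+z^{m+1}=p_0(z)(1+b(z)),\qquad b(z)=z^m\frac{1-\rho z}{z-\rho}.$$

Two zeros of $B$ are $q$ and $1/q$. On $\mathbb T$ we have $|b|=1$, and the argument of $b$ goes from $0$ to $2\pi(m-1)$ in one turn. This gives $m-1$ distinct zeros of $B$ on $\mathbb T$. By counting degrees, all zeros are simple. Each of the $m-1$ odd multiples of $\pi$ is therefore crossed exactly once, with positive derivative.

Partial fractions give

$$\frac{p_0(z)}{B(z)}=\sum_{B(\eta)=0}\frac{\beta_\eta}{1-z/\eta},\qquad \frac1{\beta_\eta}=\frac{\eta b'(\eta)}{b(\eta)}=m+\frac{\eta(1-\rho^2)}{(1-\rho\eta)(\rho-\eta)}.$$

For $\eta\in\mathbb T$, the last expression is the derivative of the argument, so $\beta_\eta>0$. Also $\beta_q=\beta_{1/q}>0$, and $\sum\beta_\eta=1$.

Let $S(z)=\prod(1-z/\eta)$, taken over the zeros on $\mathbb T$. Let $c_\lambda=(1+\mu-2\lambda)/(1-\mu)$, so that $2c_0=q+1/q$. Define

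$$\hat p_\lambda(z)=S(z)(1-2c_\lambda z+z^2)\Bigg[\frac{2\beta_q(1-c_\lambda z)}{1-2c_\lambda z+z^2}+\sum_{S(\eta)=0}\frac{\beta_\eta}{1-z/\eta}\Bigg].$$

This is a real polynomial of degree at most $m$. It is affine in $\lambda$, with $\hat p_\lambda(0)=1$ and $\hat p_0=p_0$. Hence $\hat p_\lambda=p_\lambda$ for a unique weight vector $a$.

For $\lambda\in[\mu,1]$ we have $|c_\lambda|\le1$. The bracket is then a positive combination of functions $(1-z/\eta)^{-1}$ with $|\eta|=1$, so it has positive real part in $\mathbb D$. The other two factors vanish only on $\mathbb T$. Thus $\rho^{\mathcal Q}(a)\le\rho$. ∎

**Remark 1.** For fixed $m$, Theorem 1 gives $\kappa(1-\rho_m^{\mathcal Q})\to2m$. Moreover, if (2) is stable for all curvatures in $[0,1]$, then (4) at $r=0$ gives $\sum a_j\le2m$. So the stability interval in [5] is the longest among all consistent explicit $m$-step Adams-type methods, with no condition on the root locus.

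## 3 Analysis of the weighted method for smooth strongly convex functions

### 3.1 Convergence with Fejér weights

The polynomial

$$\Phi(z)=1+2\sum_{j=1}^m\Big(1-\frac jK\Big)z^j$$

has the Fejér kernel as its real part on $\mathbb T$. Hence $\operatorname{Re}\Phi>0$ in $\mathbb D$. Also $\Phi(1)=K$, and $|\Phi'|\le K^2/3$ on $\overline{\mathbb D}$. We take $P_1$ to be a damped copy of $\Phi$. Step 2 below is the weighted off-by-one argument of Lessard, Recht and Packard [15].

**Theorem 2.** *Let $\kappa\ge8K^2$, and set*

$$\rho=1-\frac K\kappa+\frac{4K^3}{\kappa^2},\qquad\tau=\rho\Big(1-\frac{8K}{\kappa}\Big),$$

$$a_0=1+\frac{2m}{K}\tau,\qquad a_j=\frac{2(m-j)}{K}\tau^{j+1}\quad(1\le j<m).$$

*There is $C=C(m,\kappa)$ such that, for every $f\in\mathcal F$ and all initial points,*

$$\|x^k-x^*\|\le C\rho^k\max_{j<m}\|x^j-x^*\|.$$

*Proof.* Put $\delta=8K^2/\kappa\le1$, $r=1-\delta/K$ and $\gamma=1-\rho$. Then

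$$p_1(z)=\Phi(rz),\qquad\gamma=\mu K(1-\delta/2)\le(1-r)/8\le\delta/16.$$

**Step 1. Positivity on the circle.** The function

$$Y(z)=\frac{p_\mu(z)}{(1-\rho z)p_1(z)}=\frac{\mu}{1-\rho z}+\frac{1-\mu}{\rho}\,\frac{\rho-z}{(1-\rho z)p_1(z)}$$

is holomorphic on $\overline{\mathbb D}$. We show that $\operatorname{Re}Y>0$ on $\mathbb T$.

Write $z=e^{i\omega}$, $y=1-\cos\omega$ and $1/p_1(z)=X+iZ$, where $X>0$. The Schwarz–Pick lemma for $1/\Phi$ at $rz$ and $r\bar z$ gives

$$|Z|\le\frac{2r|\sin\omega|}{1-r^2}X\le\frac{|\sin\omega|}{1-r}X.$$

Therefore $(1-\rho^2)|Z\sin\omega|\le4\gamma yX/(1-r)\le yX/2$. Since

$$(\rho-z)(1-\rho\bar z)=(1+\rho^2)y-\gamma^2-i(1-\rho^2)\sin\omega$$

and $\rho^2\ge1/2$, we obtain

$$|1-\rho z|^2\operatorname{Re}Y(z)\ge\mu\gamma+\frac{1-\mu}{\rho}X(y-\gamma^2).\tag{5}$$

This is positive if $y\ge\gamma^2$. Otherwise $|1-rz|\le1-r+\sqrt2\gamma\le1.2\delta/K$, so $|p_1(z)|\ge K(1-0.4\delta)$. Then

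$$\frac{X\gamma}{\rho}\le\mu\,\frac{1-\delta/2}{(1-\delta/16)(1-0.4\delta)}<\mu,$$

and (5) is again positive. Let $\varepsilon=\min_{\mathbb T}\operatorname{Re}Y>0$.

**Step 2. Bound on the iterates.** Assume $x^*=0$ and $f(0)=0$. Define

$$u^k=\nabla f(x^k)-\mu x^k,\qquad v^k=x^k-\nabla f(x^k),$$

$$\phi_k=(1-\mu)\Big(f(x^k)-\frac\mu2\|x^k\|^2\Big)-\frac12\|u^k\|^2.$$

The standard interpolation inequality for the convex, $(1-\mu)$-smooth function $f-\frac\mu2\|\cdot\|^2$ reads

$$\phi_l\ge\phi_k+\langle u^k,v^l-v^k\rangle.\tag{6}$$

Let the index $-1$ denote the minimizer, where all three quantities vanish. Then (6) gives $0\le\phi_k\le\langle u^k,v^k\rangle$, and hence

$$\langle u^k,v^k-\rho^2v^{k-1}\rangle\ge\phi_k-\rho^2\phi_{k-1}.$$

Introduce the formal series $U=\sum\rho^{-k}u^kz^k$, $V=\sum\rho^{-k}v^kz^k$ and $W=(1-\rho z)V$, with subscripts denoting coefficients. Telescoping gives $\sum_{k\le n}\langle U_k,W_k\rangle\ge0$.

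By (2), $Q=p_1U+p_\mu V$ is a polynomial of degree less than $m$. Its coefficients are bounded by a constant times $\max_{j<m}\|x^j\|$. We have $U=Q/p_1-YW$. Parseval's identity, applied to the truncation of $W$, yields

$$\varepsilon\sum_{k\le n}\|W_k\|^2\le\sum_{k\le n}\langle(YW)_k,W_k\rangle\le\|Q/p_1\|_{\ell^2}\Big(\sum_{k\le n}\|W_k\|^2\Big)^{1/2}.$$

This bounds $W$ in $\ell^2$, and therefore also $V$ and $U$. The theorem follows from $(1-\mu)x^k=u^k+v^k$. ∎

### 3.2 Lower bound for arbitrary weights

**Definition 3.** A rational function $R\in\mathcal S$ with $R(0)=1$ and no pole on $\mathbb T\setminus\{1\}$ is *admissible* if there are no $N\ge2$ and numbers $\sigma_\eta\ge0$ such that

$$\sum_{\eta^N=1,\ \eta\ne1}\sigma_\eta\operatorname{Re}\big[(1-\eta^j)R(\eta)\big]<0\qquad(j=1,\dots,N-1).\tag{7}$$

The next lemma is a form of the cycle and spiral constructions in [8, 11, 12].

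**Lemma 3.** *If $\rho(a)<\rho<1$, then $R=p_1/p_\mu$ is admissible.*

*Proof.* Since $\rho^{\mathcal Q}(a)<\rho$, we have $R\in\mathcal S$, with no pole on $\mathbb T$. Suppose that (7) holds. In $\mathbb C^{N-1}$ with its real inner product, put

$$u_k=(\sqrt{\sigma_\eta}\,\eta^{-k})_\eta,\qquad v_k=(-R(\eta)\sqrt{\sigma_\eta}\,\eta^{-k})_\eta.$$

The number $c=\langle u_k,v_k\rangle$ does not depend on $k$. Summing (7) over $j$ gives $c>0$, and (7) itself gives $\langle u_l,v_k\rangle\le c$ for all $k,l$. Thus the convex function $\phi(v)=\frac1{2c}\max_l\langle u_l,v\rangle_+^2$ satisfies $\rho^ku_k\in\partial\phi(\rho^kv_k)$. Define

$$f(x)=\frac\mu2\|x\|^2+\frac1{1-\mu}\min_v\Big\{\phi(v)+\frac12\|(1-\mu)x-v\|^2\Big\}.$$

By the properties of the Moreau envelope, $f\in\mathcal F$ and $x^*=0$. At the points $x^k=\rho^k(u_k+v_k)/(1-\mu)$, the gradient is $\rho^k(u_k+\mu v_k)/(1-\mu)$.

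In the coordinate $\eta$, recurrence (2) reduces to $p_1(\eta)-p_\mu(\eta)R(\eta)=0$, which is true. So $(x^k)$ is a trajectory with $\|x^k\|=\rho^k\|x^0\|>0$. This contradicts $\rho(a)<\rho$. ∎

**Lemma 4** (Wiener–Hopf factorization [16, XVIII.3]). *Let $\varphi(z)=\sum_{j\in\mathbb Z}b_jz^j$, where $b_j\ge0$ and $\sum b_j\le1$. There are series $\varphi_+(z)=\sum_{j\ge1}b_j^+z^j$ and $\varphi_-(z)=\sum_{j\ge0}b_j^-z^j$, each with nonnegative coefficients of sum at most $1$, such that*

$$1-\varphi(z)=(1-\varphi_+(z))(1-\varphi_-(\bar z))\qquad(z\in\mathbb T).\tag{8}$$

A function in $\mathcal S$ with $R(0)=1$ can grow like $4/(1-r)^2$. We now show that an admissible function can grow only half as fast. Put

$$\Omega(z)=\frac{1+z}{(1-z)^2}=\sum_{j\ge0}(2j+1)z^j,\qquad\text{so that}\qquad\chi^2\Omega=\frac{1+\chi}2.$$

**Lemma 5.** *Let $R$ be admissible.*

*(i) There is $\varphi$ as in Lemma 4, with $b_0=0$, such that $\operatorname{Re}[(1-\varphi)R]\ge0$ on $\mathbb T\setminus\{1\}$.*

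*(ii) We have $R=FG$, where $G=\dfrac{1-\varphi_-}{(1-b_0^-)(1-\varphi_+)}$, $F(0)=1$, and $\operatorname{Re}F>0$ in $\mathbb D$.*

*(iii) The ratio $R/\Omega$ is nonincreasing on $[0,1)$. In particular, $\chi^2R\le(1+\chi)/2$ there.*

*Proof.* (i) For each $N$, the minimax theorem gives a probability vector $(b_j^N)$, indexed by the nonzero integers in $(-N/2,N/2]$, such that

$$\operatorname{Re}\Big[\Big(1-\sum_jb_j^N\eta^j\Big)R(\eta)\Big]\ge0\qquad(\eta^N=1,\ \eta\ne1).$$

Along a subsequence, $b_j^N\to b_j$ for every $j$. Multiply the inequality by a smooth function $\vartheta\ge0$ on $\mathbb T$ that vanishes near $1$, and average over $\eta$. The Fourier coefficients of $\vartheta R$ are absolutely summable, so its discrete Fourier coefficients approximate them uniformly for $|j|\le N/2$. Passing to the limit gives $\int_{\mathbb T}\vartheta\operatorname{Re}[(1-\varphi)R]\ge0$. Since $\vartheta$ is arbitrary, continuity proves (i).

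(ii) Because $b_0=0$, we have $\varphi=1$ at only finitely many points of $\mathbb T$, and $b_0^-<1$. Both functions $1-\varphi_\pm$ have positive real part in $\mathbb D$. Hence $\arg G$ is harmonic and bounded by $\pi$ in absolute value, as is $\arg R$.

Apart from finitely many points of $\mathbb T$, (8) gives $(1-\varphi)G>0$, and so

$$\arg G=-\arg(1-\varphi)\in(-\pi/2,\pi/2).\tag{9}$$

For $F=R/G$, the boundary values of $\arg F$ thus lie in $(-3\pi/2,3\pi/2)$. By (i) they have nonnegative cosine, so they lie in $[-\pi/2,\pi/2]$. Since $\arg F$ is bounded and harmonic and vanishes at $0$, we get $\operatorname{Re}F>0$.

(iii) Write

$$\frac{R(r)}{\Omega(r)}=\big(\chi(r)F(r)\big)\cdot\frac{1-\varphi_-(r)}{1-b_0^-}\cdot\frac{1-r}{1-\varphi_+(r)}.\tag{10}$$

Each factor is positive, nonincreasing and equal to $1$ at $r=0$. For the last factor, note that its reciprocal has nonnegative Taylor coefficients. ∎

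**Theorem 3.** *For all $m\ge2$ and $\kappa>1$,*

$$\rho_m(\kappa)\ge1-\frac{m+2\sqrt{m-1}}{\kappa}.$$

*Proof.* Let $\rho(a)<\rho<1$. By Lemma 3, $R=p_1/p_\mu$ is admissible. Choose $r$ with $\chi(r)=(m-1)^{-1/2}$.

Suppose first that $r<\rho$. We have $\chi(xy)\le\chi(x)+\chi(y)$ for $x,y\in[0,1]$. Hence (3) and Lemma 5(iii) give

$$\chi(\rho)\le\chi(s)^2\Big(m-1+\frac1{\chi(r)}\Big)\le\frac{1+\chi(r)}{2\kappa}\Big(m-1+\frac1{\chi(r)}\Big)=\frac{m+2\sqrt{m-1}}{2\kappa}.$$

If $r\ge\rho$, apply Lemma 5(iii) at $\rho$, where $R(\rho)=\kappa$. This gives

$$2\kappa\chi(\rho)\le1+1/\chi(\rho)\le1+\sqrt{m-1},$$

which is stronger. Finally, $1-\rho\le2\chi(\rho)$. ∎

**Remark 2.** If $m\to\infty$ with $m=o(\sqrt\kappa)$, Theorems 1–3 give

$$1-\rho_m\sim m/\kappa,\qquad1-\rho_m^{\mathcal Q}\sim2m/\kappa.$$

In this range, passing from quadratics to the full class asymptotically doubles the number of iterations per digit.

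### 3.3 The exact constant

To remove the square root term in Theorem 3, we need to control the Taylor coefficients of nearly extremal functions.

**Lemma 6.** *Let $m$ run through an infinite set. Suppose that $U_m\in\mathcal S$, $U_m(0)=1$, and $U_m\to\Omega$ locally uniformly. Assume that, for some $\ell\ge0$ and every $s>0$,*

$$\liminf_m\ (\chi^2U_m)(e^{-s/m})\ge\frac{s}{2(s+\ell)}.$$

*Then the Taylor coefficients satisfy $|U_{m,j}|\le4j$ for $j\ge1$. Along a subsequence there is a continuous function $\psi$ on $[0,\infty)$, with $\psi(0)=2$, such that*

$$U_{m,j}/j\to\psi(t)\quad\text{whenever } j\to\infty \text{ and } j/m\to t.$$

*If $\ell=0$, then $\psi\equiv2$.*

*Proof.* The Herglotz representation gives probability measures $\nu_m$ on the circle, parametrized by $\omega\in(-\pi,\pi]$, with

$$\sqrt{U_m(z)}=\int\frac{1+ze^{i\omega}}{1-ze^{i\omega}}\,d\nu_m(\omega).$$

They converge weakly to the measure $\nu$ of $\sqrt\Omega$. Its only atom is at $0$ and has mass $1/\sqrt2$. Hence $\nu\otimes\nu$ gives the diagonal mass $1/2$.

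Along a subsequence, the images of $\nu_m$ under $\omega\mapsto m\omega$ converge vaguely to a measure $\Lambda$ on $\mathbb R$. Its mass is at most $\nu(\{0\})=1/\sqrt2$. For $r=e^{-s/m}$,

$$\chi(r)\sqrt{U_m(r)}=\int\frac{(1-r)^2}{|1-re^{i\omega}|^2}\,d\nu_m\longrightarrow\int\frac{s^2}{s^2+\xi^2}\,d\Lambda(\xi),$$

because the rescaled integrands converge locally uniformly and are uniformly $O(\xi^{-2})$. Letting $s\to\infty$, the hypothesis gives $\Lambda(\mathbb R)=1/\sqrt2$. If $\ell=0$, it also forces $\Lambda$ to be concentrated at $0$.

Squaring the representation gives $U_{m,j}=\iint k_j\,d\nu_m\,d\nu_m$, where

$$k_j(\omega,\omega')=2e^{ij\omega}+2e^{ij\omega'}+4\sum_{l=1}^{j-1}e^{il\omega+i(j-l)\omega'}.$$

We have $|k_j|\le4j$. Outside any neighborhood of the diagonal, $k_j$ is bounded independently of $j$.

Fix $\varepsilon>0$. Choose a closed neighborhood $D$ of the diagonal with $(\nu\otimes\nu)(D)<1/2+\varepsilon$. Choose $A$ with $\Lambda(\{\pm A\})=0$ and $\Lambda([-A,A])^2>1/2-\varepsilon$. For large $m$, the part of $D$ outside the square $[-A/m,A/m]^2$ has $\nu_m\otimes\nu_m$ mass at most $2\varepsilon$. Outside $D$, $k_j/j\to0$ uniformly. On the square, $k_j/j$ is a uniformly convergent Riemann sum. Letting $\varepsilon\to0$ proves the claim with

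$$\psi(t)=4\iint\!\int_0^1e^{it(u\xi+(1-u)\xi')}\,du\,d\Lambda(\xi)\,d\Lambda(\xi').\qquad∎$$

**Theorem 4.** *There is an absolute constant $m_0$ such that, for $1\le m\le5$ and for every $m\ge m_0$,*

$$\lim_{\kappa\to\infty}\kappa\big(1-\rho_m(\kappa)\big)=m+1.$$

*Proof.* Theorem 2 shows that the lower limit is at least $K$. Suppose that the upper limit exceeds $K$.

**Step 1. Reduction to one polynomial.** Choose a sequence $\kappa\to\infty$, with weights and trial factors $\rho(a)<\rho<1$, along which $\kappa(1-\rho)$ has a limit greater than $K$. Theorem 1 gives $\rho\to1$.

The polynomials $P_1$ have constant term $1$ and no zeros in $\mathbb D$, so their coefficients are bounded. Along a subsequence they converge to a polynomial $P$. Then $p_1/p_\mu\to R=P/(1-z)$ locally uniformly on $\overline{\mathbb D}\setminus\{1\}$. The limit is admissible, by Lemma 3, Hurwitz's theorem and the strictness of (7). The inequality $p_\mu(1)>0$ says that

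$$(\kappa-1)(1-\rho)/\rho<P_1(1/\rho).\tag{11}$$

Hence $H:=P(1)>K$. It remains to exclude such a polynomial.

**Step 2. The simplex test.** Write $R=\sum h_jz^j$, so that $h_0=1$ and $h_j=H$ for $j\ge m$. Define

$$c_j=h_j-1-jH/K\qquad(0\le j\le m).$$

For $\eta^K=1$ with $\eta\ne1$, multiplication by $1-\eta$ verifies that $\sum_{j=0}^mc_j\eta^j=R(\eta)$. Fourier inversion gives

$$\sum_{\eta^K=1,\ \eta\ne1}(1-\eta^{-j})R(\eta)=-Kc_j.$$

Since (7) must fail for $N=K$ and $\sigma_\eta\equiv1$,

$$c_j\le0\quad\text{for some } j\in\{1,\dots,m\}.\tag{12}$$

On the other hand, $H>K$ gives

$$c_{m-n}>n-(H-h_{m-n})\qquad(0\le n<m).\tag{13}$$

In particular, $c_m>0$.

**Step 3. The cases $m\le5$.** For small $\varepsilon>0$, replacing $R$ by $(R+\varepsilon)/(1+\varepsilon)$ preserves admissibility and $H>K$. By Lemma 5(i), $R$ is negative at only finitely many points of $\mathbb T$. We may therefore assume that $P$ has no zero in $\overline{\mathbb D}$.

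At $\eta=e^{2\pi i/N}$, an argument $\arg R(\eta)\in(\pi-\pi/N,\pi]$ would give (7) with a single nonzero $\sigma_\eta$. This is the phase limitation of [13]. Since $\arg(1-\eta)=\pi/N-\pi/2$, the branch of $\arg P$ vanishing at $0$ satisfies

$$\arg P(e^{2\pi i/N})\le\pi/2\qquad(N\ge2).\tag{14}$$

The function $\Psi(\omega)=K\omega/2-\arg P(e^{i\omega})$ is half the argument of the Blaschke product $zP^*/P$. It increases strictly from $0$ to $K\pi$ on $[0,2\pi]$. Define $\theta_k$ by $\Psi(\theta_k)=(k-\frac12)\pi$. The points $e^{i\theta_k}$ are the zeros of the monic polynomial $P+zP^*$. Thus

$$2H=\prod_{k=1}^K2\sin(\theta_k/2),\qquad\theta_{K+1-k}=2\pi-\theta_k.$$

By (14), $\theta_1\le2\pi/K$, and also $\theta_2\le2\pi/3$ when $K=6$. For $K=2,3,4,6$, the product is therefore at most $4,6,8,12$, respectively. This contradicts $H>K$.

For $K=5$, we have $H=16\sin^2(\theta_1/2)\sin^2(\theta_2/2)>5$ and $\theta_1\le2\pi/5$. Since $12\sin^2(\pi/5)<5$, this forces $\theta_1>\pi/3$ and $\theta_2>2\pi/3$. By the definition of $\Psi$, $\arg P$ is positive at $e^{i\pi/3}$ and $e^{2\pi i/3}$. By (14), $\operatorname{Re}P\ge0$ at both points.

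Write $P=1+\sum_{j=1}^4\gamma_jz^j$. These two inequalities and $P(-1)>0$ give

$$2\gamma_1\ge H-3+\gamma_3,\qquad\gamma_3\ge H/3-1,\qquad2(\gamma_1+\gamma_3)\le H.$$

Hence $\gamma_1\ge2H/3-2>H/5$, which means $c_1>0$. They also give $\gamma_3\le1$. Moreover $|\gamma_4|\le1$, because $P$ has no zero in $\mathbb D$. Now (13) yields $c_2,c_3,c_4>0$, contradicting (12).

**Step 4. Limits on compact sets.** Suppose that a polynomial as in Step 1 exists for infinitely many $m$. From now on $m\to\infty$ along subsequences. By (4) and Lemma 5(iii),

$$\frac{H}{m+2\sqrt{m-1}}\le\frac{R(r)}{\Omega(r)}\le1\qquad\text{whenever } r\ge0 \text{ and }\chi(r)\ge(m-1)^{-1/2}.$$

So $H/m\to1$, and Vitali's theorem gives $R\to\Omega$ locally uniformly.

Each factor in (10) tends to $1$. This implies $F'(0)\to2$, $b_1^-\to0$ and $b_1^+\to1$. Hence (8) becomes

$$1-\varphi(z)=(1-z)(1-\varphi_-(\bar z))+o(1)$$

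uniformly on $\mathbb T$. The constant coefficients give $b_0^-\to0$, and the coefficients of $z$ then give $b_1\to1$. Thus $\varphi(z)\to z$ uniformly.

Next, $\arg F\le\pi/2$ and

$$\frac2\pi\int_0^\pi\arg F(e^{i\omega})\sin\omega\,d\omega=F'(0)\to2.$$

So $\arg F\to\pi/2$ in measure on $(0,\pi)$. By (9), the same holds for the argument of $P=(1-z)FG$. On $\mathbb T$ we have $P^*/P=z^m\bar P/P$, so $\|P^*/P+z^m\|_{L^2}\to0$. In particular, $P^*/P\to0$ locally uniformly in $\mathbb D$. The reflected function from Lemma 1 therefore satisfies

$$\tilde R:=R_0=R\,\frac{1+zP^*/P}{1-z^m}\longrightarrow\Omega.\tag{15}$$

Its Taylor coefficients are

$$\tilde h_n=h_n+H-h_{m-n}\qquad(1\le n<m).\tag{16}$$

**Step 5. The limit on the scale $m$.** By (4), Lemma 6 applies to $R$ with $\ell=2$. Since $\chi^2\tilde R\ge H/(2m)>1/2$, it applies to $\tilde R$ with $\ell=0$. Thus, when $j/m\to t>0$,

$$h_j/m\to h(t),\qquad\tilde h_j/m\to2t,$$

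where $h$ is continuous, $h(0)=0$, and $h(t)=1$ for $t\ge1$.

Put $d(t)=h(t)-t$ on $[0,1]$. Then $d(0)=d(1)=0$, and (16) gives $d(t)=d(1-t)$. So the Fourier coefficients $d_k=\int_0^1d(t)e^{-2\pi ikt}dt$ are real. We claim that $d>0$ on $(0,1)$.

Dominated convergence gives, locally uniformly for $\operatorname{Re}s>0$,

$$\frac{R(e^{-s/m})}{m^2}\to\mathcal L(s):=\frac{1-e^{-s}}{s^2}+\int_0^1d(t)e^{-st}dt,\qquad\frac{\tilde R(e^{-s/m})}{m^2}\to\frac2{s^2}.$$

By Hurwitz's theorem, $\mathcal L$ takes no negative value in this half-plane. By the formula in (15), $R/((1-z^m)\tilde R)$ has real part at least $1/2$. Therefore

$$\operatorname{Re}\frac{s^2\mathcal L(s)}{1-e^{-s}}\ge1.$$

Taking $s=2\pi ik+\varepsilon$ and $\varepsilon\downarrow0$ shows that $d_k=\mathcal L(2\pi ik)\le0$ for all $k\ne0$.

The symmetry of $d$ gives $\operatorname{Re}\mathcal L'(2\pi i)=-1/(4\pi^2)-d_1/2$. If $d_1=0$, the equation $\mathcal L(s)=-\varepsilon$ would have a solution

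$$s=2\pi i-\varepsilon/\mathcal L'(2\pi i)+O(\varepsilon^2)$$

with positive real part for small $\varepsilon>0$. This is impossible, so $d_1<0$. Fejér summation of the Fourier series now proves the claim:

$$d(t)=d(t)-d(0)\ge-2d_1(1-\cos2\pi t)>0\qquad(0<t<1).$$

**Step 6. Contradiction.** Choose $j=j(m)\in\{1,\dots,m-1\}$ as in (12), and assume $j/m\to t$. For any sequence $1\le n=o(m)$, both $h_n$ and $\tilde h_n$ equal $2n+1+o(n)$. This follows from Step 4 for bounded $n$, and from Lemma 6 when $n\to\infty$.

- If $t=0$, then $c_j/j\to1$.
- If $0<t<1$, then $c_j/m\to d(t)>0$.
- If $t=1$, put $n=m-j$. Then (16) gives $H-h_j=o(n)$, and (13) gives $c_j>0$ for large $m$.

Every case contradicts (12). ∎

**Remark 3.** The proof gives no explicit $m_0$. For $6\le m<m_0$, we prove only that the limit points of $\kappa(1-\rho_m)$ lie in $[m+1,\ m+2\sqrt{m-1}]$.

## 4 Examples

### 4.1 Centralized problem

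Consider the equal weights $a_j=\alpha$ of [1], with $m\ge2$. Convergence on $\mathcal Q$ requires $P_1(1)>0$ and a leading coefficient of modulus less than $1$, so $0<\alpha<1$. Moreover, $P_\lambda(e^{i\pi/m})=0$ when $\lambda\alpha=2\sin^2(\pi/(2m))$. For large $\kappa$, convergence therefore requires $\alpha<2\sin^2(\pi/(2m))$.

By (11), the constant $c$ in a factor $1-c/\kappa+o(1/\kappa)$ is then at most $2m\sin^2(\pi/(2m))\le2$. Thus equal weights never improve the constant $2$ of optimally tuned gradient descent. The table compares the constants.

| $m$ | Equal weights, at most | Optimal on $\mathcal F$ | Optimal on $\mathcal Q$ | Weights of Theorem 2 as $\kappa\to\infty$ |
|---|---|---|---|---|
| 1 | $2$ | $2$ | $2$ | $2$ |
| 2 | $2$ | $3$ | $4$ | $(7,2)/3$ |
| 3 | $3/2$ | $4$ | $6$ | $(5,2,1)/2$ |
| 4 | $1.18$ | $5$ | $8$ | $(13,6,4,2)/5$ |
| 5 | $0.96$ | $6$ | $10$ | $(8,4,3,2,1)/3$ |

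With $m=8$ and $\kappa>2916$, Theorem 2 gives a factor below $1-8/\kappa$. By [9], eight weighted gradients then have a better worst case on $\mathcal F$ than every fixed tuning of the heavy ball method.

### 4.2 Decentralized problem

With a doubly stochastic matrix $W$, the weighted form of the decentralized method in [1] is

$$X^{k+1}=WX^k-\sum_{j=0}^{m-1}a_j\nabla F(X^{k-j}),$$

where the rows of $X$ and $\nabla F(X)$ are the local iterates and local gradients. If all agents have the same function and the same initial points, this reduces to (2). The lower bounds in Theorems 1, 3 and 4 therefore hold on every network.

## 5 Conclusions

We determined the best factor of the weighted extended gradient method on quadratic functions for every $m$ and $\kappa$. On smooth strongly convex functions in unrestricted dimension, Fejér weights give the leading constant $m+1$. No fixed real weights improve it when $m\le5$ or $m$ is sufficiently large. In particular, reweighting raises the constant of the two-gradient method of [1] from at most $2$ to exactly $3$. Whether $m+1$ is also optimal for the finitely many remaining values of $m$ is open.
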